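# Bayesian Additive Regression Tree Copula Processes with Leaf-Specific Variances: A Phase Transition in the Contraction Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BART copula process of Wenkel, Smith and Klein (2026) gives all leaves the same prior variance. We ask what it learns when each leaf has its own. The process then becomes heteroscedastic without a separate variance model. Its Kullback–Leibler projection matches the conditional mean of the normal score of the response, and matches the conditional variance up to a cap of one. This cap changes the speed of learning. Suppose that the margin is known, that the normal score has a conditional density bounded by a multiple of a fixed Gaussian density, and that its conditional mean and variance are $\alpha$-Hölder in $q$ covariates, with $\alpha\le1$. Fix the number $m$ of trees, use a sufficiently strong Galton–Watson tree prior, and truncate the leaf variances at the sample size $n$. With inverse gamma leaf variances, the ordinary posterior contracts at rate $n^{-\alpha/(k\alpha+q)}$ up to logarithms. Here $k=2$, $3$ or $4$ according as the supremum of the conditional variance is below, equal to or above one. For priors with polynomial mass at zero, such as the horseshoe, we obtain the exponent as an explicit function of $m$. Above the cap it is worse than the usual nonparametric exponent for every $m$. We prove matching lower bounds when the target satisfies a generic roughness condition on a cube of positive design density, on which the variance equals one if $k=3$ and exceeds one if $k=4$. Widening the margin by a large enough fixed factor removes the cap and restores the usual rate.

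**Keywords:** BART, Heteroscedasticity, Implicit Copula, KL Projection, Posterior Lower Bound

## 1 Introduction

Bayesian additive regression trees (BART; Chipman et al., 2010) represent a regression function as a sum of $m$ trees with Gaussian leaf values. Wenkel, Smith and Klein (2026) turn this into a distributional model, called CP-BART. They integrate out the leaf values, extract the Gaussian copula of the resulting pseudo-responses, and pair it with the margin $F_Y$ of the response.

Extracting the copula divides each pseudo-response by its prior standard deviation. In CP-BART all leaves share one variance $c$, and each covariate value lies in one leaf per tree, so this divisor is always $\sqrt{1+mc}$. Given the parameters, the normal score $Z=\Phi^{-1}(F_Y(Y))$ therefore has the same variance everywhere. The model cannot represent a covariate that changes only the spread of $Z$.

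In this paper we ask what happens when each leaf has its own variance. In ordinary BART this would alter only the shrinkage. In the copula process it alters the likelihood, because the divisor now depends on the covariates. Each leaf variance acquires two roles. It sets the local noise level, and it sets how far the leaf value may move from zero.

We show that the first role is useful. The Kullback–Leibler (KL) projection has the true conditional mean $\mu_0$ of $Z$ and variance $\min\{\varsigma_0^2,1\}$, where $\varsigma_0^2$ is the true conditional variance (Lemma 1). We then show that the two roles conflict. Where $\varsigma_0^2>1$, the likelihood drives the leaf variances to zero, and the prior resists any nonzero leaf value. The posterior remains consistent but can slow down polynomially.

Under the conditions in the abstract, stated fully in Section 3, the rate is $n^{-1/d}$ up to logarithms. Write $S_m=\sum_{j=0}^{m-1}(2\alpha/q)^j$. Then $d$ is as follows.

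| Prior on leaf variances | $\sup\varsigma_0^2<1$ | $\sup\varsigma_0^2=1$ | $\sup\varsigma_0^2>1$ |
|---|---|---|---|
| Inverse gamma | $2+q/\alpha$ | $3+q/\alpha$ | $4+q/\alpha$ |
| Polynomial at zero | $2+q/\alpha$ | $\max\{2+q/\alpha,\ 3+q/(\alpha S_m)\}$ | $4+q/(\alpha S_m)$ |

Theorem 1 gives the upper bounds. Theorem 2 shows that every entry is sharp for truths that are rough on a suitable cube. In the last column the lower bound holds for the conditional mean itself. Corollary 1 shows that a wider margin avoids the loss.

Local shrinkage in implicit copulas is due to Klein and Smith (2019), who derived covariate-dependent scalings for linear smoothers; see also Smith and Klein (2021) and Klein et al. (2021). Pratola et al. (2020) make BART heteroscedastic with a second ensemble for the variance, so that the two roles stay separate. For homoscedastic BART, Ročková and Saha (2019) and Ročková and van der Pas (2020) obtain the rate $n^{-\alpha/(2\alpha+q)}$ up to logarithms. Wenkel et al. (2026) obtain it for CP-BART. Their result concerns fractional posteriors, the observed design points and a projection with constant variance, and it assumes a central condition. Ours covers the ordinary posterior, new covariate values and a heteroscedastic projection, and we derive the moment condition that we need. We know of no earlier rates for implicit copulas with local variances.

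The slowdown also differs from the parametric picture. There, a projection on the boundary with a nonzero expected score speeds up contraction in the boundary direction (Bochkina and Green, 2014). Here that same contraction obstructs the learning of the mean.

Our upper bound follows the prior mass method for misspecified models (Kleijn and van der Vaart, 2006), with an inequality of the type studied by Grünwald and Mehta (2020). Deriving posterior lower bounds from small prior mass goes back to Castillo (2008). Heo and Jeong (2026) obtain a lower bound for BART by combining control of the leaf count with an approximation bound. A leaf count cannot give our slower rates, so we control the leaf values and variances jointly.

Section 2 defines the model, Section 3 states the results, Section 4 gives examples and Section 5 concludes. All proofs are in the Supplementary Material (SM) below.

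## 2 Proposed Model

### 2.1 Trees with Leaf-Specific Variances

**Additive regression trees.** Covariates lie in $[0,1)^p$, and $p$ and $m$ are fixed. A tree partitions $[0,1)^p$ into boxes, called leaves. Let $\mathcal E$ be an ensemble of $m$ trees with $K$ leaves in total, and let $B_j(x)$ be the leaf of tree $j$ that contains $x$. Each leaf $B$ carries a value $\theta_B$ and a variance $c_B$. Put
$$f_j(x)=\theta_{B_j(x)},\qquad c_j(x)=c_{B_j(x)},\qquad f=\sum_{j=1}^m f_j,\qquad \omega=1+\sum_{j=1}^m c_j .$$

**Prior distributions.** The trees are independent Galton–Watson trees with the split probabilities of Ročková and Saha (2019). A node at depth $t$ splits with probability $\nu^t$, where $\nu\in[1/n,1/2]$ may depend on $n$. Its rule is uniform over all pairs of a coordinate and a multiple of $1/N$ interior to the node's side in that coordinate, where $N=2^{\lceil\log_2n\rceil}$. A node with no such pair is a leaf.

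Given the trees, the pairs $(\theta_B,c_B)$ are independent, with $\theta_B\mid c_B\sim\mathcal N(0,c_B)$. The law of $c_B$ is a fixed density $\pi$ conditioned on $(0,n]$. We consider two types.

- **(IG)** $\pi$ is an inverse gamma density, the family used for the common variance in CP-BART.
- **(P)** $\pi$ is positive and continuous on $(0,\infty)$, and $\pi(c)\ge c^{A}$ for some $A$ and all small $c$.

Type (P) includes gamma priors and the horseshoe, for which $\sqrt{c_B}$ is half-Cauchy (Carvalho et al., 2010). We write $\Pi$ for the prior on $\vartheta=(\mathcal E,(\theta_B),(c_B))$.

### 2.2 Copula Process Model

Let $\widetilde Z_i=f(x_i)+e_i$ with independent standard normal $e_i$. With the leaf values integrated out, $\widetilde Z_i$ has variance $\omega(x_i)$. The implicit copula is Gaussian, with correlations
$$\Omega_{ii'}=\{\omega(x_i)\omega(x_{i'})\}^{-1/2}\sum_{B\ni x_i,x_{i'}}c_B,\qquad i\ne i'.$$
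We attach the margin by setting $Y_i=F_Y^{-1}(\Phi(Z_i))$ with $Z_i=\widetilde Z_i/\sqrt{\omega(x_i)}$. If all $c_B$ are equal, this is CP-BART.

Given $\vartheta$, the normal scores are independent with density
$$p_\vartheta(z\mid x)=\sqrt{\omega(x)}\,\phi\bigl(\sqrt{\omega(x)}\,z-f(x)\bigr).$$
Their mean is $\mu=f/\sqrt\omega$ and their variance is $1/\omega\le1$. For fixed $\rho\in(0,1]$, define
$$\Pi_\rho(d\vartheta\mid\text{data})\propto\prod_{i=1}^n p_\vartheta(Z_i\mid X_i)^\rho\,\Pi(d\vartheta).$$
For $\rho=1$ this is the posterior of the copula model, augmented with the leaf values. For $\rho<1$ it is a fractional posterior (Bhattacharya et al., 2019).

## 3 Theoretical Results

### 3.1 Notation and Assumptions

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, with $X\sim P_X$. The continuous margin $F_Y$ is known, as in the theory of Wenkel et al. (2026). Given $X=x$, the normal score $Z$ has density $p_0(\cdot\mid x)$, mean $\mu_0(x)$ and variance $\varsigma_0^2(x)$. We do not assume that $p_0$ is Gaussian.

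**Assumption 1.** There are $A_0,a_0>0$ such that $p_0(z\mid x)\le A_0\exp(-a_0z^2)$ for all $x$ and $z$.

**Assumption 2.** The functions $\mu_0$ and $\varsigma_0^2$ are $\alpha$-Hölder for some $\alpha\in(0,1]$, and depend only on $q\ge1$ coordinates, labelled $x_1,\dots,x_q$.

Assumption 1 bounds $|\mu_0|$ and $\varsigma_0^2$ from above. It also bounds $\varsigma_0^2$ away from zero, because the densities are bounded. The prior uses neither $\alpha$ nor the identity of the active coordinates.

Let $k=2$, $3$ or $4$ according as $\sup_x\varsigma_0^2(x)$ is less than, equal to or greater than one. Put $\beta=\alpha/q$, $S_0=0$ and $S_j=1+2\beta S_{j-1}$. Let $S=1$ under (IG) and $S=S_m$ under (P). Our rate is
$$\varepsilon_n=n^{-1/d},\qquad d=\max\Bigl\{2+\frac1\beta,\ k+\frac1{\beta S}\Bigr\}.\tag{1}$$

### 3.2 Existence and Uniqueness of the KL Projection

**Lemma 1.** *Under Assumption 1, the average KL divergence from $p_0$ to $p_\vartheta$ has a $P_X$-almost surely unique minimizer over measurable $f$ and $\omega\ge1$. It is*
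$$\omega^*=\max\{1,\varsigma_0^{-2}\},\qquad f^*=\sqrt{\omega^*}\,\mu_0 ,$$
*with density $p^*(\cdot\mid x)=\mathcal N(\mu_0(x),\min\{\varsigma_0^2(x),1\})$. The excess divergence at $x$ is*
$$\Delta_\vartheta(x)=\frac\omega2(\mu-\mu_0)^2+\frac12\psi\Bigl(\frac\omega{\omega^*}\Bigr)+\frac12(\varsigma_0^2-1)_+(\omega-1),\qquad\psi(t)=t-1-\log t.\tag{2}$$

The projection of CP-BART has the constant variance $\gamma=\mathbb E\varsigma_0^2(X)$. By (2), leaf-specific variances give a strictly smaller divergence whenever $\varsigma_0^2(X)$ is not almost surely constant. The last term of (2) is linear in the leaf variances, and it causes the slowest rates.

### 3.3 Contraction at the KL Projection

We measure error at a new covariate value by
$$H^2(\vartheta)=\int h^2\bigl(p_\vartheta(\cdot\mid x),p^*(\cdot\mid x)\bigr)\,P_X(dx),$$
where $h^2$ is the squared Hellinger distance. This is unchanged when the densities are mapped to the scale of $Y$.

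**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a constant $C_0$, depending only on $A_0$ and $a_0$, with the following property. If*
$$\log(1/\nu)\ge C_0\rho\tag{3}$$
*for all large $n$, then for some $M<\infty$,*
$$\Pi_\rho\bigl(H(\vartheta)>M\varepsilon_n\log n\mid\text{data}\bigr)\to0\quad\text{in probability}.$$

Condition (3) holds for the ordinary posterior if $\nu$ is a small enough constant, or if $\nu=1/n$. It holds for every $\nu\in[1/n,1/2]$ if $\rho$ is small enough.

**Corollary 1.** *Let Assumptions 1 and 2 hold and fix $\sigma>\sup_x\varsigma_0(x)$. Replace $F_Y$ in the model by the wider margin $\Phi(\Phi^{-1}(F_Y)/\sigma)$. The projection then gives $Z$ the law $\mathcal N(\mu_0,\varsigma_0^2)$. Under (3), with the constant for $Z/\sigma$, the posterior contracts around it at rate $n^{-\alpha/(2\alpha+q)}\log n$ for both types of prior.*

The polynomial part of this rate is the minimax rate of Gaussian regression (Stone, 1982).

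### 3.4 Sharpness of the Rates

A lower bound needs a condition that excludes smoother targets. Let $Q\subseteq[0,1)^p$ be a dyadic cube with uniform distribution $\lambda$. A *random box of level $l$* is drawn as follows. Take $x^0\sim\lambda$. For each $i\le q$, independently take $x_i^1$ uniform on the dyadic interval of length $2^{-l}$ that contains $x_i^0$.

For $w\in\{0,1\}^q$, the corner $x^w$ has coordinates $x_i^{w_i}$ for $i\le q$ and $x_i^0$ for $i>q$. Define the mixed difference
$$\square_lg=\sum_{w\in\{0,1\}^q}(-1)^{w_1+\dots+w_q}g(x^w).$$
We call $g$ *$\alpha$-rough on $Q$* if $2^{\alpha l}l^3|\square_lg|\to\infty$ in probability as $l\to\infty$.

**Assumption 3.** There is a dyadic cube $Q$ on which $P_X$ dominates a positive multiple of Lebesgue measure and $f^*$ is $\alpha$-rough. If $k=3$, then $\varsigma_0^2=1$ on $Q$. If $k=4$, then $\inf_Q\varsigma_0^2>1$.

For $k\ge3$ we have $f^*=\mu_0$ on $Q$, so the roughness condition concerns the conditional mean.

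**Theorem 2.** *Let Assumptions 1–3 and condition (3) hold. Then for some $A<\infty$,*
$$\Pi_\rho\bigl(H(\vartheta)<\varepsilon_n(\log n)^{-A}\mid\text{data}\bigr)\to0\quad\text{in probability}.$$
*If $k=4$, then with posterior probability tending to one, $|\mu-\mu_0|\ge\varepsilon_n(\log n)^{-A}$ on at least one eighth of $Q$.*

**Remark 1.** The following calculation explains the case $k=4$; it is not used in the proofs. Consider a leaf with $n_B$ observations where $\varsigma_0^2>1$, under an inverse gamma prior with scale $b$. By (2), its variance costs about $n_B(\varsigma_0^2-1)c_B/2$ in log-likelihood. It costs $(\theta_B^2+2b)/(2c_B)$ in log prior. The smallest total is
$$\sqrt{n_B(\varsigma_0^2-1)(\theta_B^2+2b)} .$$
A leaf thus costs $\sqrt{n_B}$ instead of a power of $\log n$. Under (P) the term $2b$ disappears, which leaves a lasso-type penalty $\sqrt{n_B}|\theta_B|$. Several trees can reduce this penalty by fitting successively smaller residuals.

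The next result shows that roughness is generic, in the sense of prevalence (Hunt et al., 1992), and that the assumptions are compatible with an exactly normal margin for $Z$.

**Proposition 1.**

*(i) There is a random function $\Xi$ of $x_1,\dots,x_q$, with bounded $\alpha$-Hölder norm, such that for every continuous $g$ the sum $g+\Xi$ is almost surely $\alpha$-rough on every dyadic cube.*

*(ii) Suppose that $\mathbb E\mu_0(X)=0$ and $\mathbb E\{\mu_0^2(X)+\varsigma_0^2(X)\}=1$, and that $\|\mu_0\|_\infty$ and $\|\varsigma_0^2-1\|_\infty$ are small enough. Then $\mu_0$ and $\varsigma_0^2$ are the conditional mean and variance of a standard normal $Z$ that satisfies Assumption 1.*

## 4 Illustrations

**When the cap binds.** Since $Z$ is standard normal, $\gamma=1-\mathbb E\mu_0^2(X)$. If the mean explains 10% of the variance of $Z$, then $k=4$ as soon as the conditional variance somewhere exceeds its average by 12%. The slow regime is therefore typical of heteroscedastic data with a weak mean signal.

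**One mean function in all three regimes.** Let $X$ be uniform, and let $\mu_0$ be a small multiple of a centred realization of $\Xi$. Put $\varsigma_0^2=1-u\,\mathbb E\mu_0^2(X)$, where $u$ is a Lipschitz function of $x_1$ with mean one.

- The choice $u\equiv1$ gives $k=2$.
- A nonnegative $u$ that vanishes on an interval gives $k=3$.
- A $u$ that is negative somewhere gives $k=4$.

By Proposition 1, each case is realized by a distribution that satisfies Assumptions 1–3. Hence every entry of the table in Section 1 is attained.

**A smooth mean.** Let $p=q=\alpha=1$ and let the design density be bounded below. A continuously differentiable function is $1$-rough on any dyadic interval on which its derivative is bounded away from zero. So, under Assumptions 1 and 2 and condition (3), Theorem 2 applies to every continuously differentiable $\mu_0$ that is nonconstant on an interval where $\varsigma_0^2>1$.

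Up to logarithms, the rate under (IG) is $n^{-1/5}$ for every $m$. Under (P) it is $n^{-1/5},n^{-3/13},n^{-7/29},\dots$ for $m=1,2,3,\dots$, and it never reaches $n^{-1/4}$. The wider margin of Corollary 1 gives $n^{-1/3}$.

**The number of trees.** Under (P) with $k=4$, the identity $1+2\beta S_m=S_m+(2\beta)^m$ gives
$$d-\Bigl(2+\frac1\beta\Bigr)=\frac{(2\beta)^m}{\beta S_m}>0 .$$
No fixed number of trees closes this gap. It decays geometrically in $m$ if $2\alpha<q$, equals $2/m$ if $2\alpha=q$, and tends to $2-q/\alpha$ if $2\alpha>q$. Under (IG) the gap is $2$ for every $m$.

## 5 Discussion

Giving each leaf its own variance turns the BART copula process into a heteroscedastic model. Below the cap, it learns the conditional mean and variance of the normal score at the usual nonparametric rate. Above the cap, the variances that describe the noise also shrink the mean, and Theorems 1 and 2 determine the resulting loss up to logarithms. The results favour leaf variance priors with mass near zero over the inverse gamma prior. They also favour a margin wider than the true one, which removes both the cap and the loss.

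Several questions remain. We have treated a known margin, a fixed number of trees and a tree prior satisfying (3). The lower bounds concern posterior draws, and we have not studied the posterior mean. At $k=3$, sharpness is proved only when the variance equals one on a whole cube. We have not developed a sampler, which would have to update the scaling when a tree changes. Finally, soft trees also have a covariate-dependent prior variance, so their implicit copulas may show a similar transition.

# Supplementary Material

Throughout, $n$ is large, and $C$ is a constant that may change between occurrences but does not depend on $n$, $x$ or $\vartheta$. Put $\ell_\vartheta=\log(p_\vartheta/p^*)$ and $\mathbb E_x=\mathbb E(\cdot\mid X=x)$.

## A Proof of Lemma 1 and a Moment Bound

Up to an additive constant,
$$-\mathbb E_x\log p_\vartheta=\frac\omega2\{\varsigma_0^2+(\mu-\mu_0)^2\}-\frac12\log\omega .$$
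Subtract the value at $(\mu_0,\omega^*)$ and use $\varsigma_0^2=1/\omega^*+(\varsigma_0^2-1)_+$. Since $\omega^*=1$ wherever $\varsigma_0^2>1$, this gives $-\mathbb E_x\ell_\vartheta=\Delta_\vartheta(x)$ as in (2). Each term of (2) is nonnegative, and the sum vanishes only at $(\mu_0,\omega^*)$. ∎

The pair $(\mu_0(x),\omega^*(x))$ stays in a compact set. The formula
$$h^2=1-\Bigl(\frac{2\sqrt{\omega\omega^*}}{\omega+\omega^*}\Bigr)^{1/2}\exp\Bigl\{-\frac{\omega\omega^*(\mu-\mu_0)^2}{4(\omega+\omega^*)}\Bigr\}$$
shows that $h^2$ is comparable to $\min\{1,(\mu-\mu_0)^2+(\omega-\omega^*)^2\}$. Together with (2) and $f=\mu\sqrt\omega$, this gives
$$C^{-1}\min\{1,(f-f^*)^2\}\le h^2\le C\min\{1,\Delta_\vartheta\}.\tag{A.1}$$

**Lemma A.1.** *Under Assumption 1, there are $\rho_0\in(0,1)$ and $\kappa>0$, depending only on $A_0$ and $a_0$, such that for all $x$, $f(x)\in\mathbb R$ and $\omega(x)\ge1$,*
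$$\mathbb E_x\exp(\rho_0\ell_\vartheta)\le1-\kappa\min\{1,\Delta_\vartheta(x)\}.$$
*Moreover, $\mathbb E_x\ell_\vartheta^2\le C\Delta_\vartheta(x)$ whenever $\Delta_\vartheta(x)\le1$.*

*Proof.* Since $1/p^*\le C\exp(Cz^2)$, there is $\rho_1\in(0,1)$ with $p_0(p^*)^{-\rho_1}\le C\exp(-a_0z^2/2)$. A Gaussian integral gives
$$\mathbb E_x\exp(\rho_1\ell_\vartheta)\le C\omega^{(\rho_1-1)/2}\exp(-\mu^2/C).$$
The right side tends to zero as $\omega+|\mu|\to\infty$. So there is $T_0\ge1$ such that it is at most $1/2$ when $\Delta_\vartheta>T_0$. In that case Jensen's inequality gives $\mathbb E_x\exp(r\ell_\vartheta)\le2^{-r/\rho_1}$ for all $0<r\le\rho_1$.

If $\Delta_\vartheta\le T_0$, then $(\mu,\omega)$ lies in a fixed compact set. With $u=|\mu-\mu_0|+|\omega-\omega^*|$, we then have $u^2\le C\Delta_\vartheta$ and $|\ell_\vartheta|\le Cu(1+z^2)$. By Assumption 1, $\mathbb E_x[\ell_\vartheta^2\exp(r|\ell_\vartheta|)]\le C\Delta_\vartheta$ for all small $r\ge0$. This proves the second claim. Taylor's formula also gives
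$$\mathbb E_x\exp(r\ell_\vartheta)\le1-r\Delta_\vartheta+Cr^2\Delta_\vartheta .$$
Taking $\rho_0=r$ small proves the first claim in both cases. ∎

## B Proof of Theorem 1 and Corollary 1

Let $\iota=1$ under (IG) and $\iota=0$ under (P). Define
$$R(\vartheta)=\int\min\{1,\Delta_\vartheta\}\,dP_X,\qquad J(\vartheta)=\sum_B\Bigl(1+\frac{\theta_B^2}{c_B}+\frac\iota{c_B}\Bigr).$$

**Proposition B.1.** *Under the conditions of Theorem 1, there is $M<\infty$ such that*
$$\Pi_\rho\bigl(nR+J>Mn\varepsilon_n^2\log^2n\mid\text{data}\bigr)\to0\quad\text{in probability}.$$

Theorem 1 follows because $H^2\le CR$ by (A.1). The proof does not use the marginal normality of $Z$. It therefore applies to the scores $Z/\sigma$, for which $k=2$, and this proves Corollary 1.

*Proof of Proposition B.1.* Write $\varepsilon=\varepsilon_n$ and $L_n(\vartheta)=\sum_i\ell_\vartheta(Z_i\mid X_i)$. Since $d\ge3$, we have $n\varepsilon^2\ge n^{1/3}$.

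**Step 1: the tree prior.** In a binary tree with $s$ leaves, the leaf depths sum to at least $s\log_2s$. The depths of the internal nodes therefore sum to at least $s\log_2s-2s$. There are at most $8^s$ ensemble shapes with $s$ leaves in total. By convexity of $s\log s$,
$$\Pi(K=s)\le8^s\nu^{\,s\log_2(s/(4m))}.\tag{B.1}$$
In particular, the prior mean of $K$ is bounded.

Conversely, consider a given complete tree with $2\le s\le n$ leaves and admissible cuts. Each split, with its rule, has probability at least $\nu^{\log_2n}/(pN)$. Each leaf stops with probability at least $1/2$. The tree therefore has prior probability at least $\exp(-Cs\log^2n)$.

**Step 2: prior mass.** The functions $f^*$ and $\omega^*$ are bounded and $\alpha$-Hölder. Put
$$T=\varepsilon^{-1/(\beta S_m)},\qquad l_j=\lceil S_j\log_2T/q\rceil\quad(0\le j\le m).$$
Let tree $j$ be a complete tree whose leaves form the dyadic grid of level $l_j$ in the first $q$ coordinates. Its cuts are admissible, because $2^{l_m}\le C\varepsilon^{-1/\alpha}=o(n)$. The ensemble has $K\le C\varepsilon^{-1/\beta}$ leaves.

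Let $g_j$ equal $f^*$ at the lower corner of each leaf of tree $j$, and let $g_0=0$. Assign leaf values by $f_j=g_j-g_{j-1}$. Then $\|f-f^*\|_\infty\le C\varepsilon$ and $\|f_j\|_\infty\le C2^{-\alpha l_{j-1}}$. Hence
$$\sum_B\theta_B^2\le C\sum_{j=1}^mT^{S_j-2\beta S_{j-1}}\le CT .$$

Put $\eta=\varepsilon^{k-2}$ if $k\ge3$, and $\eta=\inf(\omega^*-1)/m>0$ if $k=2$. Give every leaf of the first $m-1$ trees the variance $\eta$. Give each leaf $B$ of tree $m$ the variance
$$c_B=\max\{\eta,\ \inf\nolimits_B\omega^*-1-(m-1)\eta\}.$$
On that leaf, $\omega=\max\{1+m\eta,\inf_B\omega^*\}$. Thus $\|\omega-\omega^*\|_\infty\le C\varepsilon$. The set $\{\varsigma_0^2>1\}$ is empty unless $k=4$, and on it $\omega-1=m\varepsilon^2$.

Let $\mathcal B$ consist of the parameters with these trees in which each $\theta_B$ and $c_B$ exceeds its assigned value by at most $1/n$. By (2), $\sup_x\Delta_\vartheta(x)\le C\varepsilon^2$ on $\mathcal B$.

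All variances in $\mathcal B$ lie in $[\eta,C]$. On this interval $\pi(c)\ge n^{-C}\exp(-C\iota/\eta)$. Each leaf therefore meets its constraints with probability at least $\exp\{-C\log n-C(\theta_B^2+\iota)/\eta\}$, where $\theta_B$ is the assigned value. With Step 1, and since $T+\iota K\le C\varepsilon^{-1/(\beta S)}$,
$$-\log\Pi(\mathcal B)\le C\bigl\{\varepsilon^{-1/\beta}\log^2n+\varepsilon^{-1/(\beta S)-k+2}\bigr\}\le Cn\varepsilon^2\log^2n .$$
The last inequality uses (1).

**Step 3: the denominator.** Average $L_n(\vartheta)$ over $\Pi(\cdot\mid\mathcal B)$. The result is a sum of $n$ independent terms. By Lemma A.1, it has mean at least $-Cn\varepsilon^2$ and variance at most $Cn\varepsilon^2$. Chebyshev's and Jensen's inequalities give, with probability tending to one,
$$\int e^{\rho L_n}\,d\Pi\ge\exp(-Cn\varepsilon^2\log^2n).\tag{B.2}$$

**Step 4: a uniform likelihood bound.** Let $\Theta_n=\{\max_B|\theta_B|\le n^2\}$. Round all leaf values and variances in $\Theta_n$ down to multiples of $n^{-5}$. There are at most $n^{15s}$ rounded parameters with $s$ leaves, counting the choices of trees.

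For each fixed parameter, Lemma A.1 gives $\mathbb Ee^{\rho_0L_n}\le e^{-\kappa nR}$. By Markov's inequality, a rounded parameter violates
$$\rho_0L_n\le-\kappa nR+16K\log n$$
with probability at most $n^{-16K}$. By a union bound, with probability tending to one there is no violation.

With probability tending to one we also have $\max_i|Z_i|\le n$. The derivatives of $\log p_\vartheta(Z_i\mid X_i)$ and of $\Delta_\vartheta$ in $f$ and $\omega$ are then at most $Cn^3$ in absolute value on $\Theta_n$. Rounding therefore changes $L_n$ and $nR$ by $o(1)$. Thus, with probability tending to one,
$$\rho_0L_n(\vartheta)\le-\kappa nR(\vartheta)+17K\log n\qquad\text{for all }\vartheta\in\Theta_n.\tag{B.3}$$

Since $\omega\le1+mn$, the law of large numbers gives $\sup_\vartheta L_n\le Cn\log n$ with probability tending to one. Also $\Pi(\Theta_n^c)\le Ce^{-n^3/2}$. By (B.2), the posterior mass of $\Theta_n^c$ tends to zero.

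**Step 5: conclusion.** Under the prior, $\theta_B^2/c_B$ is $\chi^2_1$ and independent of $c_B$. Under (IG), $1/c_B$ has an exponential moment. So for some fixed $t>0$, the prior mean of $e^{tJ}$ given the trees is at most $2^K$.

Take $C_0=85/\rho_0$. For $s>n^{1/3}$ we have $\log_2(s/(4m))\ge0.4\log n$. Then (B.1), (3) and $\nu\le1/2$ give
$$\Pi(K=s)\,2^s\,n^{17\rho s/\rho_0}\le16^s\exp\{-0.2\,s\log(1/\nu)\log n\}\le2^{-s}.$$
The ensembles with $K\le n^{1/3}$ contribute at most $\exp(Cn^{1/3}\log n)$ to the sum of these terms. Hence (B.3) implies
$$\int_{\Theta_n}\exp\Bigl\{\rho L_n+\frac{\rho\kappa}{\rho_0}nR+tJ\Bigr\}\,d\Pi\le\exp(Cn^{1/3}\log n).$$
Dividing by (B.2) and applying Markov's inequality under the posterior proves the proposition for large $M$. ∎

## C Proof of Theorem 2

We first prove a deterministic bound. Intersect all leaves with $Q$, and write $v_j(x)=\lambda(B_j(x))$.

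**Lemma C.1.** *Let $f^*$ be $\alpha$-rough on $Q$, let $f=\sum_{j=1}^mf_j$ be any sum of $m$ trees, and let $T\ge16$. Suppose that $|f-f^*|\le\delta$ on a set $G\subseteq Q$ with $\lambda(G)\ge3/4$.*

*(a) If $v_j\ge1/T$ on $G$ for all $j$, then $\delta\ge C^{-1}T^{-\beta}(\log T)^{-C}$.*

*(b) If $f_j^2\le Tv_j$ on $G$ for all $j$, then $\delta\ge C^{-1}T^{-\beta S_m}(\log T)^{-C}$.*

*The constant $C$ does not depend on $f$, $G$ or $T$.*

*Proof.* **Step 1: removing points near leaf boundaries.** Remove $x$ from $G$ if, for some $j$ and some $i\le q$, the coordinate $x_i$ is within a fraction $1/(8mq)$ of the side length from an end of the $i$th side of $B_j(x)$. This removes measure at most $1/4$. The remaining set $G'$ has $\lambda(G')\ge1/2$.

Call tree $j$ *active* at $(x,l)$ if, for every $i\le q$, the dyadic interval of level $l$ that contains $x_i$ is not contained in the $i$th side of $B_j(x)$. If $x\in G'$ and tree $j$ is active, each of these $q$ sides has length at most $8mq2^{-l}$. Hence, for a constant $C_1$,
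$$v_j(x)\le C_12^{-ql}.\tag{C.1}$$
Put $\tau_l=2^{-\alpha l}l^{-3}/(2^{q+1}m)$, which decreases in $l$. Say that tree $j$ *resolves* $(x,l)$ if it is active there and $|f_j(x)|>\tau_l$.

**Step 2: an unresolved level forces an error.** By roughness, we can fix $l_0$ such that for all $l\ge l_0$,
$$\Pr\bigl(|\square_lf^*|\le2^{-\alpha l}l^{-3}\bigr)<(2m+2)^{-2^q}.$$
Let $l\ge l_0$. Suppose that $U\subseteq G'$ has $\lambda(U)\ge1/(2m+2)$, and that no tree resolves $(x,l)$ for any $x\in U$. We claim that
$$\delta>m\tau_l.\tag{C.2}$$

All corners of a random box of level $l$ lie in $U$ with probability at least $\lambda(U)^{2^q}$. This is the box inequality used by Babai et al. (1992). To prove it, condition on the dyadic cell in the first $q$ coordinates and on the remaining coordinates. Apply the Cauchy–Schwarz inequality once in each of the first $q$ coordinates, and then average using Jensen's inequality. It follows that some box has all its corners in $U$ and satisfies $|\square_lf^*|>2^{-\alpha l}l^{-3}=2^{q+1}m\tau_l$.

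Fix a tree $j$. The indices $w$ of the corners that lie in a given leaf form a product subset of $\{0,1\}^q$. If this subset has more than one element, its signs sum to zero, and the leaf contributes nothing to $\square_lf_j$.

If a corner $x^w$ is alone in its leaf, then tree $j$ is active at $(x^w,l)$. Otherwise, changing a suitable coordinate of $w$ would give a second corner in the same leaf. Since $x^w\in U$, we get $|f_j(x^w)|\le\tau_l$.

Summing over corners and trees gives $|\square_lf|\le2^qm\tau_l$. Therefore $2^q\delta\ge|\square_l(f-f^*)|>2^qm\tau_l$, which is (C.2).

**Step 3: part (a).** Let $l$ be the least integer with $l\ge l_0$ and $C_12^{-ql}<1/T$. By (C.1), no tree is active at $(x,l)$ for $x\in G'$. Apply (C.2) with $U=G'$.

**Step 4: part (b).** For $r=1,\dots,m$, let $l_r$ be the least integer with $l_r\ge l_{r-1}$ and
$$C_1T2^{-ql_r}\le\tau_{l_{r-1}}^2 .$$
Taking logarithms and using $S_r=1+2\beta S_{r-1}$, induction gives
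$$ql_r\le S_r\log_2T+C\log\log T.\tag{C.3}$$

Suppose that $x\in G'$ and that tree $j$ is active at $(x,l_r)$ with $r\ge1$. By (C.1), $f_j(x)^2\le Tv_j(x)\le\tau_{l_{r-1}}^2$. So tree $j$ does not resolve $(x,l_{r'})$ for any $r'<r$. Each tree therefore resolves $(x,l_r)$ for at most one index $r\in\{0,\dots,m\}$.

There are $m$ trees and $m+1$ indices, so every $x\in G'$ has an unresolved index. Some index is then unresolved on a subset of $G'$ of measure at least $1/(2m+2)$. By (C.2), $\delta>m\tau_{l_m}$, and (C.3) completes the proof. ∎

*Proof of Theorem 2.* Put $\bar\varepsilon=\varepsilon_n\log n$. By Proposition B.1, it suffices to consider parameters with $R\le M\bar\varepsilon^2$ and $J\le Mn\bar\varepsilon^2$.

Each leaf contributes at most its own term of $J$ to the following integral, so
$$\int_Q\sum_{j=1}^m\frac1{v_j}\Bigl(1+\frac{f_j^2}{c_j}+\frac\iota{c_j}\Bigr)\,d\lambda\le J .$$
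Also $\int_Q\min\{1,\Delta_\vartheta\}\,d\lambda\le CR$ by Assumption 3. By Markov's inequality, there is a set $G_0\subseteq Q$ with $\lambda(G_0)\ge7/8$ on which, for all $j$,
$$\Delta_\vartheta\le C\bar\varepsilon^2,\qquad\frac1{v_j}\Bigl(1+\frac{f_j^2}{c_j}+\frac\iota{c_j}\Bigr)\le Cn\bar\varepsilon^2.\tag{C.4}$$

If $k=3$, then $\omega^*=1$ on $Q$, and the second term of (2) gives $\omega-1\le C\bar\varepsilon$ on $G_0$. If $k=4$, the third term gives $\omega-1\le C\bar\varepsilon^2$. Thus, for $k\ge3$,
$$c_j\le\omega-1\le C\bar\varepsilon^{\,k-2}\quad\text{on }G_0.\tag{C.5}$$

By (1), one of the following cases applies.

1. *$d=2+1/\beta$, which always holds if $k=2$.* By (C.4), the leaf condition in Lemma C.1(a) holds on $G_0$ with $T=Cn\bar\varepsilon^2=C\varepsilon_n^{-1/\beta}\log^2n$.
2. *$k\ge3$, the prior is (IG), and $d=k+1/\beta$.* By (C.4) and (C.5), the leaf condition in part (a) holds with $T=Cn\bar\varepsilon^k=C\varepsilon_n^{-1/\beta}\log^kn$.
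3. *$k\ge3$, the prior is (P), and $d=k+1/(\beta S_m)$.* By (C.4) and (C.5), the leaf condition in part (b) holds with $T=Cn\bar\varepsilon^k=C\varepsilon_n^{-1/(\beta S_m)}\log^kn$.

In each case, the lower bound of Lemma C.1 exceeds $\delta_n=\varepsilon_n(\log n)^{-A'}$ for a suitable constant $A'$. The set $G_0\cap\{|f-f^*|\le\delta_n\}$ must therefore have measure less than $3/4$. So $|f-f^*|>\delta_n$ on a subset of $G_0$ of measure at least $1/8$. By (A.1) and the lower bound on $P_X$, we get $H(\vartheta)\ge\delta_n/C$.

Finally, let $k=4$. On $G_0$ we have $f^*=\mu_0$, and $\mu$ is bounded by (C.4). By (C.5),
$$|f-\mu|=|\mu|(\sqrt\omega-1)\le C\bar\varepsilon^2=o(\delta_n).$$
Hence $|\mu-\mu_0|\ge\delta_n/2$ on the same subset. Both claims hold with $A=A'+1$. ∎

## D Proof of Proposition 1

**Part (i).** Let $\Psi(x)=\prod_{i\le q}x_i(1-x_i)$ on $[0,1)^q$, and let $\Psi=0$ elsewhere. With independent $\xi_{la}$ uniform on $[-1,1]$, define
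$$\Xi(x)=\sum_{l\ge1}l^{-2}2^{-\alpha l}\sum_{a\in\{0,\dots,2^l-1\}^q}\xi_{la}\Psi(2^lx_{1:q}-a).$$
The inner sum is bounded by one and has Lipschitz constant at most $C2^l$. The $l$th term thus has $\alpha$-Hölder norm at most $Cl^{-2}$, which is summable.

Fix a dyadic cube $Q$ and an integer $D$. Consider the level-$l$ cells $a$ in the first $q$ coordinates of $Q$. Let $V_a$ be the probability, over a random box in cell $a$, that $|\square_l(g+\Xi)|\le D2^{-\alpha l}l^{-3}$. Given the coefficients of levels below $l$, the $V_a$ are independent, since each depends only on the coefficients of bumps inside its own cell.

The mixed difference is affine in $\xi_{la}$. Its slope is $l^{-2}2^{-\alpha l}$ times a variable distributed as $\square_0\Psi$, the mixed difference over a random box in the unit cube, which is nonzero almost surely. So the conditional mean of $V_a$ is at most
$$\mathbb E\min\{1,\ D/(l|\square_0\Psi|)\}\to0 .$$
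There are at least $2^{ql}/C$ cells. By Hoeffding's inequality, the average of the $V_a$ exceeds this bound by more than $1/l$ with probability at most $\exp\{-2^{ql}/(Cl^2)\}$. The Borel–Cantelli lemma shows that the average tends to zero almost surely. There are countably many pairs $(Q,D)$, so part (i) follows.

**Part (ii).** Choose a bounded odd function $g_1$ with $\int zg_1\phi=1$. Choose a bounded even function $g_2$ with $\int g_2\phi=0$ and $\int z^2g_2\phi=1$. Put
$$p_0(z\mid x)=\phi(z)\bigl[1+\mu_0(x)g_1(z)+\{\mu_0^2(x)+\varsigma_0^2(x)-1\}g_2(z)\bigr].$$
Under the smallness condition, the bracket lies in $[1/2,3/2]$. So $p_0$ is a density and satisfies Assumption 1. Its first two moments are $\mu_0$ and $\mu_0^2+\varsigma_0^2$. Its average over $P_X$ is $\phi$, by the two moment constraints. ∎
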